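# Optimized Schwarz parameters for the Helmholtz equation on two overlapping subdomains: a short proof

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Absorbing transmission conditions entered Schwarz methods for the Helmholtz equation with the work of Després [4], and were combined with overlap in [2]. Their parameters were optimized for methods *without* overlap in [9, 8]. *With* overlap, Gander and Zhang [10] considered two half-spaces, Robin coefficients of the form $(1-i)p_j$, and frequencies outside a gap around the wave number $\omega$. Their main theorem gives the best $p_1,p_2$ for fixed $\omega$ as the overlap shrinks with the mesh size $h$. A second theorem treats $\omega\to\infty$ with $h$ proportional to $\omega^{-\gamma}$. The proofs were deferred to the journal article [11].

The usual approach to such min–max problems is equioscillation. One locates the interior maxima of the convergence factor, expands them under a power-law ansatz for the parameters, and equates their heights. Global optimality requires a further argument. See [7] for the positive definite case, [1] for the best approximation theory, and [5, 6] for related problems.

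In this paper we replace these steps by one elementary inequality, which encloses the squared convergence factor between $1-M$ and $1/(1+M)$ for a simple sum $M$. It holds for all parameters and frequencies. The inequality of arithmetic and geometric means then gives the convergence bound, and three explicit frequencies give global optimality. No derivative is computed, and nothing is assumed about the growth of a minimizer.

This proves Theorem 1 of [10] in full. The same argument proves Theorem 2 of [10] for $\gamma\ge1$, $\gamma\neq9/8$, with its frequency assumptions read as in Remark 1 below. For $\gamma=9/8$ the statement in [10] is incorrect, and we prove a corrected one.

Apart from this correction, the asymptotic formulas are due to Gander and Zhang. Testing every competitor at the near-extremal points of one candidate is a classical idea of de la Vallée Poussin, see [3]. The text of [11] was not available to us, so our comparison is with the method described above, and we do not know whether [11] already amends the case $\gamma=9/8$. Our proofs use no result from the references.

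## 2 The Schwarz Method with Overlap

We recall the setting of [10]. The equation $(\omega^2+\Delta)u=f$ is posed for $(x,y)\in\mathbb R\times\mathbb R^{d-1}$ with the Sommerfeld radiation condition. The subdomains are $\Omega_1=\{x<L\}$ and $\Omega_2=\{x>0\}$, where $L>0$. The iterate $u_j^{n+1}$ solves the equation in $\Omega_j$ with

$$
\begin{aligned}
(\partial_x+s_1)u_1^{n+1}&=(\partial_x+s_1)u_2^{n}&&\text{at }x=L,\\
(-\partial_x+s_2)u_2^{n+1}&=(-\partial_x+s_2)u_1^{n}&&\text{at }x=0.
\end{aligned}
$$

Let $k$ be the Fourier variable of $y$, and put $t=\sqrt{\left|\omega^2-|k|^2\right|}$. For *propagating* modes, $|k|<\omega$, set $\lambda=-it$ and $\chi=0$. For *evanescent* modes, $|k|>\omega$, set $\lambda=t$ and $\chi=1$. The transformed errors are multiples of $e^{\lambda x}$ in $\Omega_1$ and of $e^{-\lambda x}$ in $\Omega_2$. By the transmission conditions, two iterations multiply them by

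$$
\rho=\frac{s_1-\lambda}{s_1+\lambda}\,\frac{s_2-\lambda}{s_2+\lambda}\,e^{-2\lambda L}.
$$

For $s_j=(1-i)p_j$ with $p_j\ge0$, this gives

$$
|\rho|^2=r(p_1,t)\,r(p_2,t)\,e^{-4\chi Lt},\qquad r(p,t):=\frac{p^2+(p-t)^2}{p^2+(p+t)^2}.\tag{1}
$$

## 3 Optimized transmission conditions

Throughout, $0\le k_{\min}<k_-<\omega<k_+<k_{\max}\le\infty$ and $K=[k_{\min},k_-]\cup[k_+,k_{\max}]$. The problem is to

$$
\text{minimize}\quad F(p_1,p_2):=\sup_{|k|\in K}|\rho|^2\quad\text{over}\quad\mathbb P=\{(p_1,p_2)\mid 0\le p_1\le p_2<\infty\}.\tag{2}
$$

We put $C_\omega=\min\{\omega^2-k_-^2,\ k_+^2-\omega^2\}$, and write $v\sim w$ if $v/w\to1$.

**Theorem 1** (Gander and Zhang [10]). *Fix $k_{\min},k_-,\omega,k_+$ and $C_L,C>0$. Let $L=C_Lh$, $k_{\max}\in[C/h,\infty]$ and $h\to0$. If*

$$
p_1\sim\tfrac12\,C_\omega^{2/5}(4L)^{-1/5},\qquad p_2\sim C_\omega^{1/5}(4L)^{-3/5},\tag{3}
$$

*then $F(p_1,p_2)=1-4(4L\sqrt{C_\omega})^{1/5}+o(h^{1/5})$. Problem (2) has a solution for small $h$, and all its solutions satisfy (3).*

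**Theorem 2** ([10] for $\gamma\ne9/8$). *Fix $\gamma\ge1$ and $C_L,C_h,C,\delta_\omega>0$. Let $L=C_Lh$, $h=C_h\omega^{-\gamma}$, $k_{\max}\in[C/h,\infty]$ and $\omega\to\infty$, with*

$$
\min\{\omega-k_-,\ k_+-\omega\}=\delta_\omega,\qquad k_+-k_-=O(1),\qquad k_{\min}=o(\omega).
$$

*Put $c=C_hC_L$ and $c_0=2^{-15/8}\delta_\omega^{1/8}$. Problem (2) has a solution for large $\omega$. If $\gamma<9/8$, or if $\gamma=9/8$ and $c\ge c_0$, all solutions satisfy*

$$
\begin{gathered}
p_1\sim\delta_\omega^{3/8}(\omega/2)^{5/8},\qquad p_2\sim(2\delta_\omega)^{1/8}\omega^{7/8},\\
1-F\sim4\,(2\delta_\omega)^{1/8}\omega^{-1/8}.
\end{gathered}\tag{4}
$$

*If $\gamma>9/8$, or if $\gamma=9/8$ and $c\le c_0$, all solutions satisfy*

$$
\begin{gathered}
p_1\sim\tfrac12(\delta_\omega\omega)^{2/5}L^{-1/5},\qquad p_2\sim\tfrac12(\delta_\omega\omega)^{1/5}L^{-3/5},\\
1-F\sim4\sqrt2\,c^{1/5}\delta_\omega^{1/10}\omega^{1/10-\gamma/5}.
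\end{gathered}\tag{5}
$$

*In both cases the formula for $F$ holds for every pair with the stated asymptotics.*

*Remark 1.* In [10, Theorem 2], $k_-$ and $k_+$ are called independent of $\omega$. This cannot be meant literally, because $k_+>\omega\to\infty$. We read it as saying that their distances to $\omega$ are fixed, as in the example $k_\pm=\omega\pm\pi$, $k_{\min}=\pi$ of [10]. Our assumptions include this situation.

*Remark 2.* For $\gamma=9/8$, the version of [10] that we use asserts $p_1\sim(c\delta_\omega)^{1/3}\omega^{5/8}$, $p_2\sim c\,\omega^{7/8}$ and $F\le1-\kappa\omega^{-1/8}+o(\omega^{-1/8})$. In our notation, $\kappa=16c$ for $c\ge c_0$ and $\kappa=16c_0(c_0/c)^{1/3}$ for $c\le c_0$, so always $\kappa\ge16c$. For these parameters, however, Lemma 1 below at $|k|=k_{\min}$ gives

$$
F\ge1-\frac{4(p_1+p_2)}{\sqrt{\omega^2-k_{\min}^2}}=1-4c\,\omega^{-1/8}+o(\omega^{-1/8}).
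$$

The assertion therefore fails, although the threshold $c_0$ given in [10] is correct. Theorem 2 also shows that the leading coefficient of $p_1$ is unique, contrary to [10, Remark 2].

Both theorems are instances of one statement. Define

$$
a_\pm=\sqrt{|k_\pm^2-\omega^2|},\qquad a=\min\{a_-,a_+\}=\sqrt{C_\omega},\qquad b=\sqrt{\omega^2-k_{\min}^2}.
$$

Thus $a$ is the smallest value of $t$ on $K$, and $t$ ranges over $[a_-,b]$ on the propagating modes. Set

$$
\mu=\min\left\{(4La)^{1/5},\ (a/b)^{1/4}\right\},\qquad P_1=\frac a{2\mu},\qquad P_2=\frac a{\mu^3}.\tag{6}
$$

Since $\mu\le1$, we have $(P_1,P_2)\in\mathbb P$.

**Theorem 3.** *Consider a sequence of problems (2) along which*

$$
\mu\to0,\qquad a_\pm=O(a),\qquad\omega=O(b),\qquad L\omega=O(1),\qquad 1/k_{\max}=O(L).\tag{7}
$$

*For any corresponding sequence of pairs $(p_1,p_2)\in\mathbb P$, the following are equivalent:*

(i) $p_1\sim P_1$ *and* $p_2\sim P_2$;

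(ii) $F(p_1,p_2)\le1-4\mu+o(\mu)$.

*If they hold, then $1-F\sim4\mu$. Problem (2) eventually has a solution, and every sequence of solutions satisfies (i) and (ii).*

## 4 Proofs

We use the convention $1/0=\infty$.

**Lemma 1.** *For all $p_1,p_2\ge0$ and $|k|\ne\omega$,*

$$
1-M\le|\rho|^2\le\frac1{1+M},
$$

*where*

$$
M:=m(p_1,t)+m(p_2,t)+4\chi Lt,\qquad m(p,t):=\min\left\{\frac{2t}p,\ \frac{4p}t\right\}.
$$

*Proof.* We have

$$
p^2+(p-t)^2\le\max\{2p^2,t^2\}\le p^2+(p+t)^2,
$$

because the left side is at most $2p^2$ for $t\le p$, and equals $t^2-2p(t-p)\le t^2$ for $t\ge p$. The outer terms differ by $4pt$. Dividing $4pt$ by each of the three terms therefore gives $1/r-1\ge m\ge1-r$, that is,

$$
1-m\le r\le\frac1{1+m}.
$$

Likewise $1-z\le e^{-z}\le1/(1+z)$ for $z=4\chi Lt$. Now multiply the three factors in (1), using $\prod r_i\ge1-\sum(1-r_i)$ for $r_i\in[0,1]$ and $\prod(1+m_i)\ge1+\sum m_i$ for $m_i\ge0$. ∎

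*Proof of Theorem 3.* Write $p_1=\alpha P_1$ and $p_2=\beta P_2$.

**(i) implies (ii).** By (6), $1/b\ge\mu^4/a$ and $4L\ge\mu^5/a$. Each $|k|\in K$ falls into one of three cases, in which we use $v+w\ge2\sqrt{vw}$.

- If $m(p_1,t)=2t/p_1$, then $M\ge2a/p_1=4\mu/\alpha$.
- If $m(p_1,t)=4p_1/t$ and $m(p_2,t)=2t/p_2$, then $M\ge2\sqrt{8p_1/p_2}=4\mu\sqrt{\alpha/\beta}$.
- If $m(p_2,t)=4p_2/t$, then $M\ge4p_2/b\ge4\mu\beta$ for a propagating mode, and $M\ge4p_2/t+4Lt\ge8\sqrt{Lp_2}\ge4\mu\sqrt\beta$ for an evanescent one.

Lemma 1 yields

$$
F(p_1,p_2)\le\Big(1+4\mu\min\big\{1/\alpha,\ \sqrt{\alpha/\beta},\ \beta,\ \sqrt\beta\big\}\Big)^{-1},\tag{8}
$$

which is $1-4\mu+o(\mu)$ when $\alpha,\beta\to1$.

**(ii) implies (i).** By Lemma 1, $M\ge1-F\ge4\mu(1-o(1))$ on all of $K$. We use this at $t_0=a$, which belongs to $k_-$ or $k_+$, and at two further frequencies. These depend on which term attains the minimum in (6).

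- (A) If $\mu^5=4La$, take the evanescent modes with $t_1=a/\mu^2$ and $t_2=2a/\mu^4=\mu/(2L)$. By (7) they eventually lie in $K$. Indeed $a_+<t_1<t_2$, and since $\omega=O(b)$ and $b\le a/\mu^4<t_2$, they have $|k|\le\omega+t_2=O(\mu/L)$, which is eventually below $k_{\max}$.
- (B) Otherwise $\mu^4=a/b$. Take the propagating modes with $t_1=a/\mu^2$ and $t_2=a/\mu^4=b$. They eventually lie in $K$, since $a_-<t_1<b$.

The quantity $La/\mu^3$ equals $\mu^2/4$ in case (A) and $Lb\mu\le L\omega\mu$ in case (B), so it tends to zero. Put $\sigma=\beta+\mu^2\alpha/2$. Bounding each minimum in $M$ by one of its two entries, we obtain

$$
1-o(1)\le\frac1{4\mu}\Big(\frac{2t_0}{p_1}+\frac{2t_0}{p_2}+4Lt_0\Big)=\frac1\alpha+\frac{\mu^2}{2\beta}+o(1),\tag{9}
$$

$$
1-o(1)\le\frac1{4\mu}\Big(\frac{4p_1}{t_1}+\frac{2t_1}{p_2}+4Lt_1\Big)=\frac12\Big(\alpha+\frac1\beta\Big)+o(1),\tag{10}
$$

$$
1-o(1)\le\frac1{4\mu}\Big(\frac{4p_1}{t_2}+\frac{4p_2}{t_2}+4\chi Lt_2\Big)=\begin{cases}(\sigma+1)/2&\text{in case (A)},\\ \sigma&\text{in case (B)}.\end{cases}\tag{11}
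$$

In either case (11) says $\sigma\ge1-o(1)$. The condition $p_1\le p_2$ means $\sigma\le2\beta$, so $\beta$ stays away from zero. Then (9) gives $\alpha\le1+o(1)$, and hence $\beta=\sigma-\mu^2\alpha/2\ge1-o(1)$. Thus $\alpha$ and $1/\beta$ are both at most $1+o(1)$, while by (10) their mean is at least $1-o(1)$. Both therefore tend to $1$, which is (i).

The right side of (9) now tends to $1$, so $1-F\le M|_{t=t_0}\le4\mu(1+o(1))$. Together with (ii), this gives $1-F\sim4\mu$.

**Solutions of (2).** Let $S$ be the nonempty set of pairs in $\mathbb P$ with $F\le F(P_1,P_2)$. It contains every solution. By (8), any sequence of pairs chosen from $S$ satisfies (ii), and hence (i). In particular $S$ is eventually bounded, since otherwise we could choose $\beta\ge2$ infinitely often. As a supremum of continuous functions, $F$ is lower semicontinuous. So $S$ is eventually compact, and $F$ attains its minimum there. ∎

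*Proof of Theorem 1.* Here $a_\pm$, $b$ and $\omega$ are fixed, $L\to0$, and $Lk_{\max}\ge C_LC$. So (7) holds along any sequence $h\to0$, and $\mu=(4La)^{1/5}$ for small $h$. Then

$$
P_1=\tfrac12a^{4/5}(4L)^{-1/5},\qquad P_2=a^{2/5}(4L)^{-3/5}.
$$

As $a^2=C_\omega$, these are the expressions in (3). Pairs satisfying (3) eventually lie in $\mathbb P$, so Theorem 3 gives all the claims. ∎

*Proof of Theorem 2.* Now $a_\pm^2\sim2\omega|k_\pm-\omega|$, $a\sim\sqrt{2\delta_\omega\omega}$, $b\sim\omega$, $L\omega=c\,\omega^{1-\gamma}$ and $Lk_{\max}\ge C_LC$. The two terms defining $\mu$ satisfy

$$
(4La)^{1/5}\sim\mu_A:=\sqrt2\,(\delta_\omega\omega)^{1/10}L^{1/5},\qquad(a/b)^{1/4}\sim\mu_B:=(2\delta_\omega/\omega)^{1/8}.
$$

Hence (7) holds. Moreover,

$$
(\mu_A/\mu_B)^5=(c/c_0)\,\omega^{9/8-\gamma}.
$$

So $\mu\sim\mu_B$ in the first case of the theorem, and $\mu\sim\mu_A$ in the second. Substituting into $P_1=a/(2\mu)$, $P_2=a/\mu^3$ and $1-F\sim4\mu$ gives (4) and (5), respectively. ∎

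*Remark 3.* The derivation of (8) did not use (7). The parameters (6) therefore satisfy $F(P_1,P_2)\le1/(1+4\mu)$ for every $L>0$ and every frequency set $K$ as in Section 3, without passing to a limit.

## References

1. Bennequin, D., Gander, M.J., Halpern, L.: A homographic best approximation problem with application to optimized Schwarz waveform relaxation. Math. Comp. **78**, 185–223 (2009)
2. Cai, X.C., Casarin, M.A., Elliott Jr., F.W., Widlund, O.B.: Overlapping Schwarz algorithms for solving Helmholtz's equation. In: Domain Decomposition Methods 10, Contemporary Mathematics 218. AMS (1998)
3. Cheney, E.W.: Introduction to Approximation Theory. McGraw-Hill (1966)
4. Després, B.: Domain decomposition method and the Helmholtz problem. In: Mathematical and Numerical Aspects of Wave Propagation Phenomena, pp. 44–52. SIAM (1991)
5. Dolean, V., Gander, M.J., Gerardo-Giorda, L.: Optimized Schwarz methods for Maxwell's equations. SIAM J. Sci. Comput. **31**, 2193–2213 (2009)
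6. Dolean, V., Gander, M.J., Kyriakis, A.: Closed form optimized transmission conditions for complex diffusion with many subdomains. arXiv:2204.09754 (2022)
7. Gander, M.J.: Optimized Schwarz methods. SIAM J. Numer. Anal. **44**, 699–731 (2006)
8. Gander, M.J., Halpern, L., Magoulès, F.: An optimized Schwarz method with two-sided Robin transmission conditions for the Helmholtz equation. Int. J. Numer. Meth. Fluids **55**, 163–175 (2007)
9. Gander, M.J., Magoulès, F., Nataf, F.: Optimized Schwarz methods without overlap for the Helmholtz equation. SIAM J. Sci. Comput. **24**, 38–60 (2002)
10. Gander, M.J., Zhang, H.: Optimized Schwarz methods with overlap for the Helmholtz equation. In: Domain Decomposition Methods in Science and Engineering XXI, Lecture Notes in Computational Science and Engineering 98, pp. 207–215. Springer (2014)
11. Gander, M.J., Zhang, H.: Optimized Schwarz methods with overlap for the Helmholtz equation. SIAM J. Sci. Comput. **38**, A3195–A3219 (2016)
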